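# One Identity for Bounding the Cost of Pessimism in Modeling Probabilistic Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

The recipient of a probabilistic commitment must plan without knowing when the promised condition will change. Zhang, Durfee, and Singh bounded the loss from planning pessimistically for an enablement commitment, and showed that the bound fails for a maintenance commitment. We give a simpler proof in their setting, where a binary condition changes at most once, and an action that is optimally chosen without the condition would have the same effect with it. The bound follows from one telescoping identity. It needs neither their constructions of mimicking policies nor their assumption about the provider's behavior after the commitment time. A single example, with two actions and horizon at most three, shows both that the bound is tight and that it fails for maintenance.

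## 1 Introduction

An agent that relies on another needs to know what to expect of it. Social commitments [Singh, 1999] supply such expectations, and in uncertain environments they can be qualified by probabilities [Xuan and Lesser, 1999]. A *provider* might promise that a closed gate will be open by a deadline, or that an open gate will stay open until then, in either case with at least a stated probability. The first promise is an *enablement* commitment and the second is a *maintenance* commitment. Neither tells the *recipient* when the gate will move, so the recipient must plan with a guess.

Zhang *et al.* [2019] analyzed a pessimistic guess, for a condition that changes at most once and serves as a precondition for the recipient's actions. For enablement, they proved that the recipient loses at most the difference between its optimal values with the condition always true and always false, and that this bound is tight. For maintenance, they showed that it can lose all the available reward. They returned to this contrast in [Zhang *et al.*, 2020; 2023]. In related work, they showed that the recipient's optimal value in the pessimistic enablement model is nondecreasing, convex, and piecewise linear in the promised probability, provided the condition is desirable [Zhang *et al.*, 2021].

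The 2019 proof of the enablement bound is the simplest we know, although we have not examined the proofs in the 2020 and 2023 papers. It rests on two lemmas. The first compares optimal values by constructing two mimicking policies and then averaging over toggling times. The second conditions on the toggling time, compares the outcomes of re-planning at different times, and assumes that the guess is correct after the deadline.

This paper replaces both lemmas with one calculation. A policy that is optimal in some enablement model pays a fixed nonnegative price for each time step at which the condition is still false, and the provider determines only the probability that each price is paid. Monotonicity in these probabilities is then immediate, and the bound follows in one line. The calculation is the standard telescoping sum behind potential-based shaping [Ng *et al.*, 1999] and the performance difference lemma [Kakade and Langford, 2002], and we carry it out in full. The theorems, and the plan of trapping both values between the two extreme models, are due to Zhang *et al.* [2019]. We contribute the shorter argument, the removal of one assumption, and a smaller example.

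## 2 Preliminaries

We use the setting of Zhang *et al.* [2019]. The recipient acts in an MDP $M$ with finitely many states and actions, horizon $H$, and initial state $s_0=(l_0,u_0)$. A state $s=(l,u)$ consists of a local part $l$, which includes the time step, and a feature $u\in\{u^-,u^+\}$ controlled by the provider. Transitions factor as

$$P\big((l',u')\mid(l,u),a\big)=P_u(u'\mid u)\,P_l\big(l'\mid(l,u),a\big), \tag{1}$$

and entering $(l',u')$ earns reward $R(l')$. The kernel $P_u$, which may depend on the time step, is the *profile*. The feature toggles at most once.

For a policy $\pi$ mapping states to actions, $v^\pi_M$ is the expected total reward from $s_0$. We write $V^*_M$ for the optimal value function, $v^*_M=V^*_M(s_0)$, and $\pi^*_M$ for the recipient's chosen policy that is optimal at every state. The MDPs $M^+$ and $M^-$ are obtained from $M$ by starting at $(l_0,u^+)$ and $(l_0,u^-)$, respectively, and never toggling $u$.

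### 2.1 Commitment Semantics

A profile *respects* an enablement commitment $c_e=(T_e,p_e)$ if

$$u_0=u^-\quad\text{and}\quad\Pr(u_{T_e}=u^+)\ge p_e.$$

It respects a maintenance commitment $c_m=(T_m,p_m)$ if

$$u_0=u^+\quad\text{and}\quad\Pr(u_{T_m}=u^+)\ge p_m.$$

### 2.2 The Pessimistic Profile

The recipient knows the commitment but not $P_u$. It plans in the MDP $\widehat M$ obtained by replacing $P_u$ with one of the following profiles.

**Definition 1.** The *pessimistic profile* for $c_e$ changes $u^-$ to $u^+$ with probability $p_e$ between times $T_e-1$ and $T_e$. Otherwise it leaves $u$ unchanged.

**Definition 2.** The *pessimistic profile* for $c_m$ changes $u^+$ to $u^-$ with probability $1-p_m$ between times $0$ and $1$, and with probability one between times $T_m$ and $T_m+1$. Otherwise it leaves $u$ unchanged.

On reaching a state that has probability zero in $\widehat M$, the recipient re-plans from that state. The policy $\hat\pi:=\pi^*_{\widehat M}$ is optimal in $\widehat M$ at every state, reachable or not, so it already includes this re-planning. The recipient's *suboptimality* is $v^*_M-v^{\hat\pi}_M$.

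## 3 Theoretical Analysis

Zhang *et al.* [2019] make two assumptions. The first expresses that $u^+$ is a precondition: without it, the recipient chooses only actions whose effects do not depend on it.

**Assumption 1.** Let $K$ be the recipient's MDP with any profile. For every $l$, the action $a=\pi^*_K(l,u^-)$ satisfies

$$P_l\big(\cdot\mid(l,u^-),a\big)=P_l\big(\cdot\mid(l,u^+),a\big).$$

**Assumption 2.** The true and pessimistic profiles agree on every transition that starts at or after the commitment time.

Our bound uses only Assumption 1. Our examples satisfy both.

Fix $P_l$, $R$, $H$, and $l_0$. Call an MDP with these data an *enablement model* if it starts at $(l_0,u^-)$ and its profile never changes $u^+$ to $u^-$. For an enablement commitment, $M$, $\widehat M$, and $M^-$ are all enablement models.

**Lemma 1.** Suppose Assumption 1 holds, and let $\pi=\pi^*_K$ for an enablement model $K$. There are prices $d_0,\dots,d_{H-1}\ge0$ such that, for every enablement model $N$,

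$$v^\pi_N=v^*_{M^+}-\sum_{h=0}^{H-1}d_h\,{\Pr}_N(u_h=u^-). \tag{2}$$

*Proof.* Let $V(l)=V^*_{M^+}(l,u^+)$, which is zero at time $H$. For a nonterminal state $s=(l,u)$, define the gap

$$g(s)=V(l)-\sum_{l'}P_l\big(l'\mid s,\pi(s)\big)\big[R(l')+V(l')\big].$$

The sum is the optimal action value of $\pi(s)$ at $(l,u^+)$ in $M^+$. This holds by definition if $u=u^+$, and by Assumption 1 if $u=u^-$. Hence $g\ge0$. Moreover $g(l,u^+)=0$, because $K$ coincides with $M^+$ from $(l,u^+)$ onward and $\pi$ is optimal in $K$.

When $\pi$ is run in $N$, the expected gaps telescope:

$$\sum_{h=0}^{H-1}\mathbb E^\pi_N[g(s_h)]=\sum_{h=0}^{H-1}\mathbb E^\pi_N\big[V(l_h)-V(l_{h+1})-R(l_{h+1})\big]=v^*_{M^+}-v^\pi_N.$$

Only paths $s_0,\dots,s_h$ with $u_h=u^-$ contribute to the $h$-th expected gap, and these have $u=u^-$ throughout. By (1), the probability of such a path in $N$ is ${\Pr}_N(u_h=u^-)$ times its probability in $M^-$. So (2) holds with $d_h=\mathbb E^\pi_{M^-}[g(s_h)]\ge0$. □

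### 3.1 The Bound for Enablement

**Theorem 1.** Suppose Assumption 1 holds, the profile of $M$ respects an enablement commitment $c_e$, and $\widehat M$ uses the pessimistic profile for $c_e$. Then

$$v^*_M-v^{\hat\pi}_M\le v^*_{M^+}-v^*_{M^-}. \tag{3}$$

For every $p_e\in[0,1]$, there is an instance satisfying Assumptions 1 and 2 in which the two sides are equal and positive.

*Proof.* For every $h$,

$${\Pr}_M(u_h=u^-)\le{\Pr}_{\widehat M}(u_h=u^-)\le{\Pr}_{M^-}(u_h=u^-)=1. \tag{4}$$

Indeed, the middle term is $1$ for $h<T_e$. For $h\ge T_e$ it is $1-p_e$, which bounds the first term by the commitment. Writing $\pi^-=\pi^*_{M^-}$, we obtain

$$v^{\hat\pi}_M\;\ge\;v^{\hat\pi}_{\widehat M}\;\ge\;v^{\pi^-}_{\widehat M}\;\ge\;v^{\pi^-}_{M^-}=v^*_{M^-}.$$

The outer inequalities follow from (2) and (4), and the middle one is the optimality of $\hat\pi$ in $\widehat M$. Finally, (2) with $\pi=\pi^*_M$ gives $v^*_M\le v^*_{M^+}$. Subtracting proves (3). The following example attains it.

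**Example: The Fork.** The local state is a location together with the time. The recipient begins at *start*, and its two actions move it deterministically:

| Location | Action **in** | Action **out** |
|---|---|---|
| *start* | *gate* | *fork* |
| *fork* | *gate* | *exit* |
| *gate* | *goal* if $u^+$ (open), *end* if $u^-$ (closed) | *end* |
| *goal*, *exit*, *end* | *end* | *end* |

Entering *goal* pays $1$, entering *exit* pays a fixed $r\in(0,1)$, and all other rewards are zero. At a closed gate the two actions are identical, and we let optimal policies choose **out**. Only **in** at *gate* depends on $u$, so Assumption 1 holds. For any $H\ge2$, we have $v^*_{M^+}=1$ and $v^*_{M^-}=r$.

Take $H=T_e=2$, and let the true profile open the gate at time $1$ with certainty. This respects the commitment for any $p_e$, and Assumption 2 is vacuous. Playing **in** twice gives $v^*_M=1$. In $\widehat M$ the gate opens too late to be used, so $\hat\pi$ moves to *fork*. With one step left, it then takes the exit whether or not the gate is open. Thus $v^{\hat\pi}_M=r$, and both sides of (3) equal $1-r$. □

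### 3.2 Failure of the Bound for Maintenance

One more time step turns the same example into a counterexample for maintenance. The mechanism is the one found by Zhang *et al.* [2019]: the recipient first heads away from the gate, turns back on seeing it still open, and arrives as it closes.

**Theorem 2.** There are an MDP $M$ with nonnegative rewards and a maintenance commitment $c_m$ respected by its profile, satisfying Assumptions 1 and 2, such that planning with the pessimistic profile gives $v^{\hat\pi}_M=0$, while $v^*_M=v^*_{M^+}$ and $v^*_{M^-}>0$. In particular,

$$v^*_M-v^{\hat\pi}_M=v^*_{M^+}>v^*_{M^+}-v^*_{M^-}.$$

*Proof.* Use the Fork with $H=3$ and $c_m=(2,p)$, where $0\le p<1$. Let the true profile keep the gate open at time $1$, keep it open at time $2$ with probability $p$, and close it by time $3$. This respects $c_m$ and satisfies Assumption 2. Playing **in** twice gives $v^*_M=1=v^*_{M^+}$.

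In $\widehat M$, the gate is open at time $1$ with probability $p$, and $u_2=u_1$. At *fork* at time $1$, therefore, $\hat\pi$ heads for the gate if it is open and takes the exit otherwise. At *start*, **in** is worth $p$ and **out** is worth $p+(1-p)r>p$, so $\hat\pi$ moves to *fork*.

In $M$, the recipient reaches *fork*, sees the gate open, and arrives at *gate* at time $2$. Hence $v^{\hat\pi}_M=p$. Taking $p=0$ proves the theorem. □

With $p=0$, the suboptimality is $1/(1-r)$ times the right side of (3), and this factor is unbounded as $r\to1$. For $0<p<r$ the bound still fails, although the recipient never reaches a state that its model rules out.

The example also shows which part of Lemma 1 is lost. In any model $N$ of the Fork with $H=3$ that starts with $u^+$ and toggles at most once, this policy has value

$$v^{\hat\pi}_N=1+r\,{\Pr}_N(u_1=u^-)-{\Pr}_N(u_2=u^-).$$

This has the form (2), but with the negative price $d_1=-r$. An early closing helps the recipient by warning it before it gives up the exit.

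## 4 Conclusion

For a condition that toggles at most once and satisfies Assumption 1, the enablement bound reduces to a sign. Each step without the condition has a nonnegative price, and the pessimistic profile makes each price as likely to be paid as the commitment allows. The argument is unchanged if the provider exceeds its promise or continues to act after the deadline. For maintenance a price can be negative, so a recipient that expects the earliest possible loss of the condition can still overestimate its value.
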